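# Faster Factorizations of the Discrete Wavelet Transform by Alternating Scalings and Shared Multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first part of this paper refactors the lattice form of the orthonormal wavelet transform so that two rotations cost three multiplications and four additions. It applies to every real orthonormal filter pair of length $L$, on periodic data whose side length is divisible by 4. In dimension 1 we use $3L/8+5/4$ multiplications and $L/2$ additions per point, where the lattice algorithm uses $L/2+1$ and $L/2$. In dimension $d$ we use $dL/2$ additions and fewer than $L/2+2$ multiplications per point. This lowers Fossgaard's total for $d=3$ from $9L/4+1$ to $247L/128+89/64$. It does not improve his total for $d=2$.

The second part concerns long filters and feedback-free algorithms of a fixed even period $q$. For fixed $d$ and $q$, and $L\to\infty$, the whole $d$-dimensional orthonormal transform takes only $L+o(L)$ multiplications and $L+o(L)$ additions per cell of $q^d$ points. For $q=2$ the leading terms $5L/4$ and $9L/4$ of the cost per point in dimensions 2 and 3 drop to $L/2$ and $L/4$. Similar reductions hold for biorthogonal filters. Among algorithms of this kind, our counts are within a factor $2+o(1)$ of optimal for almost all orthonormal pairs, and asymptotically optimal for almost all unconstrained pairs. FFT-based methods, whose period grows with $L$, remain faster than both constructions for sufficiently long filters.

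## 1. Preliminaries and Concepts

### 1.1. The transform

Let $H,G$ be real FIR filters of lengths $L,\tilde L$. For even $n$, the operator $\Theta_n$ maps an $n$-periodic signal $x$ to $(c_0,d_0,c_1,d_1,\dots)$, where

$$c_j=\sum_i H(i)\,x(2j+i),\qquad d_j=\sum_i G(i)\,x(2j+i).$$

One level of the tensor wavelet transform in dimension $d$ is $\Theta_n^{\otimes d}$.

We call the pair *orthonormal* if $L=2J$, the filter $H$ is supported in $\{0,\dots,L-1\}$, and

$$\sum_i H(i)H(i+2k)=\delta_{0,k},\qquad G(i)=(-1)^{i+1}H(L-1-i). \tag{1.1}$$

The other usual choices of $G$ differ from this one by a sign and an even shift.

### 1.2. Counting operations

We count additions, including subtractions, and multiplications by real constants. Sign changes and data movement are free. Constants that depend only on the filters are computed in advance.

Let $z_1,\dots,z_d$ be the unit shifts along the axes, so $(z_ix)(v)=x(v+e_i)$. For even $q$, divide the array into *cells* of $q^d$ points. A *filtering diagram of period $q$* is a finite program executed identically in all cells. Its variables are arrays indexed by the cells. The first $q^d$ variables are the inputs, and every later variable is formed from earlier ones in one of three ways:

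- $y+y'$, which costs one addition per cell;
- $cy$ with $c\in\mathbf R$, which costs one multiplication per cell;
- $\pm\zeta y$, where $\zeta$ is a *cell shift*, that is, a monomial in $z_1^{\pm q},\dots,z_d^{\pm q}$. This is free.

In particular there is no feedback. Each variable is a finite linear combination of cell shifts of the inputs. The diagram *computes the transform* if the $q^d$ combinations that define the transform occur among its variables. It then computes $\Theta_n^{\otimes d}$ for every multiple $n$ of $q$.

### 1.3. Earlier operation counts

Fossgaard [4] factors the orthonormal $\Theta_n$ into $L/2$ layers of plane rotations. This is the lattice structure of Vaidyanathan and Hoang [14]. It costs $L/2+1$ multiplications and $L/2$ additions per point, about half the cost of direct convolution. The lifting factorization of Daubechies and Sweldens [3] has the same leading terms.

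In dimension 2, Fossgaard merges the rotations along the two axes and obtains $3L/8$ multiplications and $7L/8$ additions per point. He reports finding no comparable simplification in dimension 3. He also treats biorthogonal filters. Operations along two axes were later merged by Meng and Wang [7] for the 9/7 filters and by Puchala [11] for orthonormal lattices. The lattice and lifting algorithms are diagrams of period 2.

Rioul and Duhamel [12] use fast convolution instead. Their FFT-based algorithms take $O(\log L)$ operations per point and axis, using blocks whose length grows with $L$. Over the complex numbers, the recent Fourier algorithm of [8] even lowers the exponent of the logarithm slightly. We do not compete with these methods when both $L$ and the period are large.

Sections 2 and 3 give explicit counts for every $L$. We know of no earlier lattice or lifting algorithm for general orthonormal filters in dimension 1 that uses fewer than two multiplications per rotation without extra additions. Section 4 determines, up to a factor 2, how far the leading term can be reduced at any fixed period.

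## 2. Factorization of the Orthonormal Transform in Dimension 1

### 2.1. The idea

A rotation has both a lower–upper and an upper–lower triangular factorization. We use the first on even-numbered pairs of points and the second on odd-numbered pairs. After rescaling, the triangular factors need no multiplications. Because of the alternation, the scalings between two layers can be moved into the diagonal factors inside those layers. Each of these diagonal factors has four entries per period, and one entry can be made equal to 1.

Saving multiplications by rescaling is an old device. It underlies the flipping structure [5] and the modified split-radix FFT [6]. The new ingredient here is the alternation.

### 2.2. The lattice

Write the signal as pairs $(a_j,b_j)=(x(2j),x(2j+1))$, and let $w$ be the shift $j\mapsto j+1$. On pairs, $\Theta_n$ acts as

$$E(w)=\sum_{i=0}^{J-1}\begin{pmatrix}H(2i)&H(2i+1)\\ G(2i)&G(2i+1)\end{pmatrix}w^i .$$

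Put $\Lambda=\operatorname{diag}(1,w)$, so that $\Lambda$ replaces $(a_j,b_j)$ by $(a_j,b_{j+1})$. The lattice factorization [14], [4] is

$$\Theta_n=R_J\,\Lambda\,R_{J-1}\,\Lambda\cdots\Lambda\,R_1,\qquad R_k\in SO_2(\mathbf R), \tag{2.1}$$

where $R_k$ is applied to every pair.

We recall the argument. Relations (1.1) give $E(w)E(1/w)^t=I$ and $\det E=w^{J-1}$. If $J>1$, then $E(0)$ is singular, so for some rotation $R_J$ the second row of $R_J^tE(0)$ vanishes. The matrix $\Lambda^{-1}R_J^tE$ is then polynomial and satisfies the same two identities with $J-1$ in place of $J$. When the determinant has become 1, the matrix $E(1/w)^t=E(w)^{-1}$ is polynomial in $w$, so $E$ is a constant rotation.

### 2.3. The alternating factorization

Assume $4\mid n$, so that $\sigma_j=(-1)^j$ is well defined on the $n/2$ pairs. For $u>0$ define the diagonal operators

$$P(u):(a_j,b_j)\mapsto(u^{\sigma_j}a_j,\;u^{\sigma_j}b_j),\qquad Q(u):(a_j,b_j)\mapsto(u^{\sigma_j}a_j,\;u^{-\sigma_j}b_j).$$

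The operator $P(u)$ is a scalar on each pair. It therefore commutes with every linear operator that acts on the pairs separately. Since $\sigma_{j+1}=-\sigma_j$, we also have

$$\Lambda Q(u)=P(u)\Lambda,\qquad Q(u)\Lambda=\Lambda P(u). \tag{2.2}$$

Call an operator *simple* if it acts on each pair separately, with at most one addition per pair and no multiplications.

**Lemma 2.1.** *For $R\in SO_2(\mathbf R)$ there are $\tau,s>0$ and simple operators $A,B$ of period 4 such that applying $R$ to every pair equals $Q(\tau)\,B\,Q(s)\,A\,Q(\tau)$.*

*Proof.* Suppose first that $R=\begin{pmatrix}c&-s\\ s&c\end{pmatrix}$ with $c,s>0$, and put $\tau=\sqrt{c/s}$. Using $1/s-s=c^2/s$, we get

$$R=\begin{pmatrix}\tau&0\\0&\tau^{-1}\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}s&0\\0&s^{-1}\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}\tau&0\\0&\tau^{-1}\end{pmatrix},$$

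$$R=\begin{pmatrix}\tau^{-1}&0\\0&\tau\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}s^{-1}&0\\0&s\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}\tau^{-1}&0\\0&\tau\end{pmatrix}.$$

Use the first identity for even $j$ and the second for odd $j$.

Any other rotation without zero entries differs from one of this form by signs of rows and columns. These signs commute with $Q(\tau)$ and are absorbed into $B$ and $A$.

A rotation with a zero entry is a signed permutation. In that case take $\tau=s=1$, $A=R$ and $B=I$. ∎

Apply the lemma to each $R_k$, obtaining $\tau_k,s_k,A_k,B_k$. Put $\tau_0=1$ and

$$\begin{aligned}
D_0&=Q(\tau_1), & D_k&=P(\tau_{k-1}\tau_{k+1})\,Q(s_k)\quad(1\le k<J),\\
D_J&=Q(s_J), & D_{J+1}&=P(\tau_{J-1})\,Q(\tau_J).
\end{aligned}$$

**Theorem 2.2.** *For an orthonormal pair of length $L=2J$ and $4\mid n$,*

$$\Theta_n=D_{J+1}\,(B_JD_JA_J)\,\Lambda\,(B_{J-1}D_{J-1}A_{J-1})\,\Lambda\cdots\Lambda\,(B_1D_1A_1)\,D_0. \tag{2.3}$$

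*Consequently $\Theta_n$ can be computed with at most $\left(\frac38L+\frac54\right)n$ multiplications and $\frac12Ln$ additions.*

*Proof.* Substitute Lemma 2.1 into (2.1). By (2.2), the product standing between $A_{k+1}$ and $B_k$ is

$$Q(\tau_{k+1})\Lambda Q(\tau_k)=\Lambda Q(\tau_k)P(\tau_{k+1})=P(\tau_k)\,\Lambda\,P(\tau_{k+1}).$$

Thus layer $k$ receives the factor $P(\tau_{k+1})$ if $k<J$, and the factor $P(\tau_{k-1})$ if $k>1$. These commute with $A_k$, $B_k$ and $Q(s_k)$. For $k<J$ we collect them in the middle of the layer. For $k=J$ we move $P(\tau_{J-1})$ to the output. This gives (2.3).

On each period of four points, $P(u)Q(v)$ equals

$$\operatorname{diag}\left(uv,\ \frac uv,\ \frac1{uv},\ \frac vu\right)=uv\cdot\operatorname{diag}\left(1,\ v^{-2},\ (uv)^{-2},\ u^{-2}\right). \tag{2.4}$$

Remove the scalar $uv$ from each of $D_0,\dots,D_J$, and absorb the product of these scalars into $D_{J+1}$. Per four points, each of $D_1,\dots,D_{J-1}$ now costs at most three multiplications. The operators $D_0$ and $D_J$ have $u=1$ and cost at most two each. The operator $D_{J+1}$ costs at most four. The total is $3J+5$ per four points.

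Each of the $2J$ simple operators costs at most $n/2$ additions, and $\Lambda$ is free. ∎

| Operations per point | Theorem 2.2 | Lattice [4] | Convolution |
|---|---|---|---|
| multiplications | $\frac38L+\frac54$ | $\frac12L+1$ | $L$ |
| additions | $\frac12L$ | $\frac12L$ | $L-1$ |

*Table 1. Orthonormal filters in dimension 1, normalization included.*

**Remark.** The saving over the lattice count is $(L-2)/8$ multiplications per point, which is positive for all $L\ge4$. For $L=6$, a pair of outputs takes 13 operations instead of 14. Particular filters can be cheaper through numerical coincidences, as happens for the Daubechies filter of length 4 in [3]. Transposing (2.3) gives the same counts for the inverse transform.

## 3. Extension to Higher Dimensions

A tensor power of a diagonal operator is diagonal, so it costs at most one multiplication per point in any dimension. Some of these multiplications can be removed, because many entries coincide. Let

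$$\beta_d=2^{-d}\binom d{\lfloor d/2\rfloor},\qquad\text{so that}\qquad \beta_1=\beta_2=\tfrac12,\quad\beta_3=\tfrac38 .$$

Let $e\in\{0,1\}$ be the parity of $d$. Then $\beta_d$ is the proportion of vectors in $\{\pm1\}^d$ whose coordinates sum to $e$.

### 3.1. The orthonormal case

**Theorem 3.1.** *For an orthonormal pair of length $L$, every $d\ge1$ and $4\mid n$, the transform $\Theta_n^{\otimes d}$ can be computed with at most*

$$\left((1-\beta_d^2)\frac L2+1+(1-\beta_d)^2\right)n^d\ \text{ multiplications and }\ \frac{dL}2\,n^d\ \text{ additions.}$$

*Proof.* Take the $d$-th tensor power of each factor in (2.3). The tensor power of a simple operator is applied one axis at a time and costs at most $dn^d/2$ additions. There are $L$ such factors.

By (2.4), the diagonal entries of $(P(u)Q(v))^{\otimes d}$ on a cell of $4^d$ points are

$$u^{\epsilon_1+\dots+\epsilon_d}\,v^{\eta_1+\dots+\eta_d},$$

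one for each $(\epsilon,\eta)\in\{\pm1\}^d\times\{\pm1\}^d$. A proportion of at least $\beta_d^2$ of them equal $(uv)^e$. If $u=1$, the proportion is at least $\beta_d$.

Divide each of $D_0^{\otimes d},\dots,D_J^{\otimes d}$ by this common value, and compensate in $D_{J+1}^{\otimes d}$. The number of multiplications per point is then at most

$$2(1-\beta_d)+(J-1)(1-\beta_d^2)+1=J(1-\beta_d^2)+1+(1-\beta_d)^2 .\qquad∎$$

| Operations per point | Theorem 3.1 | Fossgaard [4] | Convolution |
|---|---|---|---|
| multiplications | $\frac{55}{128}L+\frac{89}{64}$ | $\frac78L+1$ | $3L$ |
| additions | $\frac32L$ | $\frac{11}8L$ | $3L-3$ |
| total | $\frac{247}{128}L+\frac{89}{64}$ | $\frac94L+1$ | $6L-3$ |

*Table 2. Orthonormal filters in dimension 3.*

In dimension 3 the leading term of the multiplication count is more than halved. After paying for $L/8$ extra additions, the net saving is $(41L-50)/128$ operations per point.

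In dimension 2 the theorem gives $3L/8+5/4$ multiplications and $L$ additions per point, so the algorithm of [4] is better there. We improve on it only for long filters, in Section 4.

### 3.2. The biorthogonal case

The alternation relies on orthogonality, but the merging of diagonal factors does not. By an *elementary step* we mean adding to one of the two channels $\alpha$ times a sum of signed shifts of the other, where $\alpha\neq0$. This includes the one-term lifting steps and the symmetric two-term steps of [3] and [4].

**Proposition 3.2.** *Suppose $\Theta_n$ consists of $J$ elementary steps followed by a scaling and a shift of each channel. Then $\Theta_n^{\otimes d}$ can be computed with at most $(1-\beta_d)J+1$ multiplications per point, and with $d$ times as many additions per point as the steps use in dimension 1.*

*Proof.* Let $\Delta(u)$ apply $\operatorname{diag}(u,1/u)$ to every pair. A step with coefficient $\alpha$ equals $\Delta(u)X\Delta(u)^{-1}$. Here $X$ is the same step with coefficient $\operatorname{sgn}\alpha$, and $u^2$ is $|\alpha|$ or $1/|\alpha|$ according to the channel updated.

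After merging adjacent diagonal factors, one operator $\Delta(\cdot)$ precedes each $X$, and one diagonal operator stands at the output. In $\Delta(u)^{\otimes d}$ a proportion of at least $\beta_d$ of the entries equal $u^e$. Divide by that value and compensate at the output. ∎

Apart from the final normalization, a step in dimension 3 thus takes five multiplications per cube of eight points, against six in [4]. The number of additions is unchanged.

## 4. Long Filters and Diagrams of Fixed Period

### 4.1. The idea

The transform uses the same filter coefficients many times in each cell: for several rows, for both channels, and along every axis. We arrange that almost every coefficient is multiplied only once per cell. Lemma 4.1 handles uses that occur in parallel, and Lemma 4.2 handles uses that occur in succession.

The goal resembles Uhlig's mass production of Boolean functions [13]. In Lemma 4.1 we multiply a sum of inputs once and then subtract cross terms that depend on fewer indices. This device comes from Winograd's inner product algorithm [15] and from trilinear aggregation, surveyed in [9]. The closest result we know is that of Brockett and Dobkin [2], who compute thin matrix products with $n^2+o(n^2)$ multiplications. Arranging polynomial coefficients as an array is familiar from Paterson and Stockmeyer [10]. Here we must also keep the additions at $1+o(1)$ per coefficient and handle successive filterings without feedback.

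### 4.2. Filters in parallel

**Lemma 4.1.** *Let $K,t\ge2$ be integers, $u=2\lceil\log_2K\rceil+2$ and $\ell=t^u$. Let $g(w)=\sum_{i=0}^{\ell-1}g_iw^i$ be a real polynomial, and let $\zeta_1,\dots,\zeta_K$ be cell shifts. Given variables $x_1,\dots,x_K$, a diagram can compute all of*

$$g(\zeta_1)x_1,\ \dots,\ g(\zeta_K)x_K$$

*with at most $\ell(1+2K^2/t)$ multiplications and at most that many additions.*

*Proof.* Write each index in base $t$ as $i=\sum_{\nu=1}^u i_\nu t^{\nu-1}$. For $S\subset\{1,\dots,u\}$ put $i(S)=\sum_{\nu\in S}i_\nu t^{\nu-1}$.

Choose distinct sets $S_1,\dots,S_K$ of equal size, all containing $1$ and none containing $u$. This is possible because $\binom{2b}{b}\ge2^b\ge K$ for $b=\lceil\log_2K\rceil$. Form

$$v_i=\sum_{l=1}^K\zeta_l^{\,i(S_l)}x_l,\qquad p_i=g_iv_i,\qquad y_k=\sum_{i=0}^{\ell-1}\zeta_k^{\,i-i(S_k)}p_i .$$

The variable $v_i$ does not depend on the digit $i_u$. All the $v_i$ together therefore cost at most $(K-1)\ell/t$ additions. The $p_i$ cost $\ell$ multiplications.

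None of the shifts $\zeta_k^{\,i-i(S_k)}$ depends on the digit $i_1$. We may thus sum the $p_i$ over $i_1$ once, for all $k$, with fewer than $\ell$ additions. Completing the $y_k$ takes at most $K\ell/t$ further additions.

Expanding gives

$$y_k=g(\zeta_k)x_k+\sum_{l\ne k}e_{kl}\,x_l,\qquad e_{kl}=\sum_i g_i\,\zeta_k^{\,i-i(S_k)}\zeta_l^{\,i(S_l)}.$$

For $l\ne k$ there is a position $\nu\in S_k\setminus S_l$, since the two sets are distinct and of equal size. Neither exponent in $e_{kl}$ depends on the digit $i_\nu$. Summing the constants $g_i$ over this digit in advance leaves at most $\ell/t$ terms in $e_{kl}$. Subtracting all the $e_{kl}x_l$ term by term therefore costs at most $K(K-1)\ell/t$ multiplications and as many additions.

Each of the two totals is at most $\ell+(K^2+K)\ell/t$. ∎

### 4.3. Filters in succession

A product $g(\zeta_1)g(\zeta_2)$ would require two successive applications of Lemma 4.1 to the same $g$. A few redundant polynomials remove such repetitions. They form a Reed–Solomon encoding.

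**Lemma 4.2.** *Given real polynomials $g_1,\dots,g_r$, put*

$$h_j=\sum_{a=1}^r j^{\,a-1}g_a,\qquad 1\le j\le r+d-1 .$$

*For any cell shifts $\zeta_1,\dots,\zeta_d$, each product $g_{a_1}(\zeta_1)\cdots g_{a_d}(\zeta_d)$ is a real linear combination of at most $r^d$ products $h_{j_1}(\zeta_1)\cdots h_{j_d}(\zeta_d)$ with $j_1,\dots,j_d$ distinct.*

*Proof.* Vandermonde matrices with distinct nodes are invertible. Hence every $g_a$ is a linear combination of any $r$ of the $h_j$.

Expand the factors one at a time. When the $i$-th factor of a term is reached, that term has used $i-1\le d-1$ indices, so at least $r$ remain. Expand the factor using $r$ of the unused indices. ∎

### 4.4. The operation count

Define the *size* $m$ of a filter pair to be any one of the following numbers that applies:

- $m=L+\tilde L$ for an arbitrary pair, in particular a biorthogonal one;
- $m=L$ for an orthonormal pair;
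- $m=\lceil L/2\rceil+\lceil\tilde L/2\rceil$ if each filter is symmetric or antisymmetric.

**Theorem 4.3.** *Fix $d\ge1$ and an even $q$. For every real filter pair of size $m$, the $d$-dimensional transform is computed by a diagram of period $q$ that uses, per cell, at most*

$$m+O\!\left(m\,e^{-\sqrt{\ln m}/(6d)}\right)$$

*multiplications and at most that many additions. The implied constant depends only on $d$ and $q$.*

*Proof.* We may assume that $m$ is large, since direct convolution covers bounded $m$. Put

$$\rho=\left\lfloor e^{\sqrt{\ln m}/(6d)}\right\rfloor,\qquad K=\left(2q(\rho+2q)^2\right)^d,$$

$$u=2\lceil\log_2K\rceil+2,\qquad t=\left\lceil (m/\rho)^{1/u}\right\rceil,\qquad \ell=t^u .$$

*Cutting the filters.* Write $H(z)=\sum_iH(i)z^i$, and likewise $G(z)$. There are at most two polynomials $f_\nu$, with $m$ coefficients in all, such that each of $H(z)$ and $G(z)$ is a sum of at most two terms $\pm z^kf_\nu(\pm z^{\pm1})$ with $k\in\mathbf Z$. In the three cases above, take respectively both filters, the filter $H$ alone, or the first half of each filter with any central coefficient halved.

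Sort the coefficients of each $f_\nu$ by their index modulo $q$. Cut each class into runs of $\ell$ consecutive coefficients, padding the last run with zeros. The runs define polynomials $g_1,\dots,g_r$ with $\ell$ coefficients each, and

$$r\le m/\ell+2q\le\rho+2q .$$

Since $q$ is even, each of $H(z)$ and $G(z)$ is a sum of at most $2r$ terms $\pm z^kg_a(z^{\pm q})$.

*Expanding the outputs.* The $q^d$ outputs are the restrictions to $(q\mathbf Z)^d$ of

$$z^vF_1(z_1)\cdots F_d(z_d)\,x,\qquad v\in\{0,2,\dots,q-2\}^d,\quad F_i\in\{H,G\}.$$

Restriction commutes with cell shifts. Moreover, the restriction of any translate of $x$ is a cell shift of an input. So each output is a sum of at most $(2r)^d$ terms

$$\pm g_{a_1}(\zeta_1)\cdots g_{a_d}(\zeta_d)\,y,$$

where $\zeta_i=z_i^{\pm q}$ and $y$ is available for free.

By Lemma 4.2, the outputs can be written using altogether at most $q^d(2r)^dr^d\le K$ terms

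$$\lambda\,h_{j_1}(\zeta_1)\cdots h_{j_d}(\zeta_d)\,y,\qquad \lambda\in\mathbf R,\quad j_1,\dots,j_d\text{ distinct}. \tag{4.1}$$

*The diagram.* Keep a current value for each term (4.1), starting from its $y$. For $j=1,2,\dots,r+d-1$ in turn, select all terms that contain $h_j$. Each contains it exactly once. Apply that factor to the current values of all the selected terms by a single use of Lemma 4.1, padding with dummy inputs if there are fewer than $K$.

The factors in (4.1) commute, so at the end every term has received its correct product. Multiply by the constants $\lambda$ and add. The number of multiplications and the number of additions are each at most

$$(r+d-1)\,\ell\left(1+\frac{2K^2}t\right)+K\ \le\ \bigl(m+(2q+d)\ell\bigr)\left(1+\frac{2K^2}t\right)+K. \tag{4.2}$$

*The estimate.* We have $\ln K=(2d+o(1))\ln\rho$, and therefore

$$u=\left(\frac{2}{3\ln2}+o(1)\right)\sqrt{\ln m}.$$

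Since $2/(3\ln2)<1$, it follows that $\ln t\ge\sqrt{\ln m}$ for large $m$. On the other hand,

$$\ln(K^2\rho)=(4d+1+o(1))\ln\rho\le\left(\tfrac56+o(1)\right)\sqrt{\ln m}.$$

Thus $K^2/t\le1/\rho$ for large $m$. Because $u/t\to0$, we also have $\ell\le(m/\rho)\,(t/(t-1))^u\le2m/\rho$. Finally $K\le m/\rho$. Hence (4.2) is $m+O(m/\rho)$. ∎

For $q=2$, the period of the lattice and lifting algorithms, the theorem gives a total of $(2^{1-d}+o(1))\,m$ operations per point.

| Filters | $d=2$, [4] | $d=2$, Theorem 4.3 | $d=3$, [4] | $d=3$, Theorem 4.3 |
|---|---|---|---|---|
| orthonormal | $\frac54L$ | $\frac12L$ | $\frac94L$ | $\frac14L$ |
| biorthogonal | $\frac34N$ | $\frac12N$ | $\frac98N$ | $\frac14N$ |
| symmetric, odd lengths | $\frac58N$ | $\frac14N$ | $\frac{15}{16}N$ | $\frac18N$ |

*Table 3. Leading terms of the total cost per point at period 2, with $N=L+\tilde L$. The entry $\frac58N$ follows the text of [4]; the corresponding table there gives a slightly larger value.*

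**Remark.** The error term decays slowly, and we make no claim that this construction is useful at customary filter lengths.

### 4.5. A lower bound

The following is the parameter-counting argument known from polynomial evaluation [1], applied to diagrams. Let $p$ be the transcendence degree over $\mathbf Q$ of the field generated by the coefficients of $H$ and $G$.

**Proposition 4.4.** *A diagram of period $q$ that computes the $d$-dimensional transform uses at least $p$ multiplications and at least $p-q^d$ additions per cell.*

*Proof.* The coefficients of the outputs include all $H(i)^d$ and $G(i)^d$. They therefore generate a field of transcendence degree at least $p$. They also lie in the field generated by the multiplication constants of the diagram. This proves the first bound.

For the second bound, we claim that after $a$ additions there is a field, generated over $\mathbf Q$ by at most $a$ numbers, such that each variable is a real multiple of a combination with coefficients in that field. The claim holds at the start, and shifts and multiplications preserve it. For an addition with $\lambda\ne0$, write

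$$\lambda y+\lambda'y'=\lambda\bigl(y+(\lambda'/\lambda)y'\bigr)$$

and adjoin $\lambda'/\lambda$. If $\lambda=0$, nothing need be adjoined. This proves the claim.

Adjoining one scalar for each of the $q^d$ outputs now gives $a+q^d\ge p$. ∎

**Corollary 4.5.** *Fix $d$ and an even $q$, and let the filter lengths tend to infinity. Among diagrams of period $q$, each of the two counts in Theorem 4.3 is within a factor $2+o(1)$ of optimal for almost every choice of the angles in (2.1). Each is within a factor $1+o(1)$ of optimal for almost every $(H,G)\in\mathbf R^{L+\tilde L}$.*

*Proof.* Almost every real vector has algebraically independent coordinates. For unconstrained pairs this gives $p=L+\tilde L=m$.

In the orthonormal case, almost every choice of angles $\theta_k$ has algebraically independent tangents. The first column of $E(0)$ is then a nonzero multiple of $(\cos\theta_J,\sin\theta_J)^t$, so $\tan\theta_J$ is a quotient of two filter coefficients. Multiplying $E$ on the left by

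$$\Lambda^{-1}\begin{pmatrix}1&\tan\theta_J\\-\tan\theta_J&1\end{pmatrix}$$

gives a nonzero multiple of the lattice with $J-1$ layers, with coefficients in the same field. By induction all $J$ tangents lie in that field. Hence $p\ge L/2=m/2$. ∎

The lower bound says nothing about filters with algebraic coefficients, such as those of Daubechies. The upper bounds need no genericity assumption.

## 5. Conclusion

Alternating the two triangular factorizations removes a quarter of the multiplications from each inner layer of the orthonormal lattice, with no extra additions. For long filters at a fixed period, the leading cost per cell depends neither on the dimension nor on the size of the cell.

Two questions remain open. The first is whether the two-dimensional total $5L/4$ of [4] can be lowered for short orthonormal filters. The second is whether the factor 2 in Corollary 4.5 can be removed.
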